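\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{asm}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exm}{Example}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bP}{\overline{\mathrm{P}}}
\newcommand{\bE}{\overline{\mathrm{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\safe}{\textnormal{safe}}
\newcommand{\risky}{\textnormal{risky}}
\newcommand{\neutral}{\textnormal{neutral}}
\newcommand{\good}{\textnormal{good}}
\newcommand{\bad}{\textnormal{bad}}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax Algorithmic Assistance \\ with Misaligned and Recommendation-Dependent Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

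\begin{document}
\maketitle

\begin{abstract}
A designer who trains a recommendation algorithm on unassisted human decisions cannot tell what the human knew when making them. McLaughlin and Spiess show that a triage algorithm is then minimax optimal, provided that the human shares the designer's error costs, that the human's reluctance to override recommendations may be unbounded, and that the data meet regularity conditions. We solve their minimax problem without any of these provisions. For arbitrary error costs, any degree of recommendation dependence, any finite set of recommendations, and any distribution of the data, we give the worst-case loss of every algorithm in closed form. The best member of an explicit finite list of weighted triage rules is minimax optimal. With shared costs, the designer's worst-case loss equals the loss, penalties included, that is perceived by the least informed human consistent with the data. With different costs and unknown recommendation dependence, and under two testable conditions, the designer should either triage according to the human's costs or give no recommendations at all. We extend the worst-case formula to richer outcomes and to humans who misread recommendations.
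\end{abstract}

\section{Introduction}

Algorithms that advise judges or doctors are usually built from records of decisions that were taken without them. Such records show which defendants a judge released and how these cases turned out. They do not show what the judge saw in the courtroom or how close each call was, although both determine how the judge will react to advice. In this article, we ask which performance a designer can guarantee from such records, and which algorithm delivers the best guarantee.

Our starting point is the model of \citet{ms25}. There, a principal designs an algorithm that recommends a safe action, recommends a risky action, or stays neutral. A privately informed agent then decides, and pays a personal penalty for errors made against a recommendation. Their main result is that a triage algorithm is minimax optimal. It recommends the best machine action where this action beats the unassisted human and is neutral elsewhere. The result assumes that the agent has the principal's error costs. Its proof sends the penalties to infinity and uses a regularity condition to ensure that the agent then always complies. It therefore does not cover a designer who can bound the penalties, or a judge who is more cautious than the designer would like.

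We solve the minimax problem for arbitrary error costs and penalties, with no condition on the data beyond consistency with the model. The main step is an exact formula for the worst-case loss of any algorithm (Proposition~\ref{prop:worst}). The difficulty is that one private signal has to lead the agent astray after every recommendation while also reproducing the observed baseline decisions. We show that this requirement reduces to one linear inequality per recommendation and baseline action, and that for each baseline action at most one of these inequalities matters. The formula yields a minimax algorithm that compares conditional expectations of explicit scores (Proposition~\ref{prop:minimax}).

We then work out what this solution prescribes. With shared error costs, we obtain the minimax algorithm for every bound on the penalties (Proposition~\ref{prop:aligned}). This contains both the main result of \citet{ms25} and the generalization in their appendix, and it can improve on their algorithm by an arbitrarily large factor. With misaligned costs, their algorithm can do worse than no assistance. A designer who knows nothing about the penalties should instead use the \emph{agent's} costs for triage, or stay silent (Proposition~\ref{prop:misaligned}). Knowing that the penalties are large improves the guarantee, which makes precise their suggestion that recommendation dependence may help when preferences differ. Finally, we extend the formula to agents who misinterpret recommendations, another direction that they leave open.

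We build on work on algorithmic triage \citep{raghu} and on robust advice. \citet{ms26} derive maximin recommendations from assumptions on compliance in a potential-outcomes model. \citet[Section 8.3]{guo} show that designing for an agent without private information is minimax optimal when preferences are fully aligned. That reduction fails here, since information can make a distorted agent decide worse, as \citet{ms25} and \citet{xu} point out. \citet{xu} designs algorithms for a misaligned agent whose signal structure is known, and \citet{alonso} study a decision-maker who is uncertain about the algorithm. In robust persuasion, \citet{hu} and \citet{dworczak} let nature inform the receiver, without requiring it to reproduce earlier choices, while \citet{rosenthal} uses earlier choices to restrict an unknown prior. That worst-case objectives favor aligning the two parties is a theme of \citet{frankel} and \citet{carroll}.

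Several of our tools are borrowed. The basic upper bound adapts the revealed-preference argument of \citet{ms25}, and concave envelopes enter as in \citet{kamenica}. \citet{bbm} show that counterfactuals with a fixed latent information structure can be described by linear programs. Our worst case is a problem of this kind, which we solve explicitly and then optimize over algorithms. For this we use the flow theorem of \citet{gale}; \citet{doval} also use network flows to rationalize choices by information.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:worst} evaluates a given algorithm, and Section~\ref{sec:minimax} derives minimax algorithms. Section~\ref{sec:extension} allows for richer outcomes and responses, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{apx:proofs}.

\section{A Model of Assistance from Baseline Data}
\label{sec:model}

An instance has an outcome $Y\in\{\good,\bad\}$ and calls for an action $A\in\{\risky,\safe\}$. We write $a^\dagger$ for the opposite of action $a$. The principal's loss is
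\begin{equation}
\label{eq:loss}
\ell(\good,\safe)=c_I>0,\qquad \ell(\bad,\risky)=c_{II}>0,
\end{equation}
and zero otherwise. She thus prefers the risky action when the probability of a bad outcome is below $p^*=c_I/(c_I+c_{II})$. An \emph{algorithm} is a measurable map $f$ from machine features $X_m$ to a finite set $\cR$. The agent observes the recommendation $R=f(X_m)$ and a private signal $X_h$.

The agent's preferences are described by thresholds $\mathbf p=(p^0,(p^r)_{r\in\cR})$ in $(0,1)$. The unassisted decision $A_0$ and the assisted decision $A$ are
\begin{equation}
\label{eq:behavior}
A_0=\risky \iff \P(Y{=}\bad|X_h)\le p^0,\qquad
A=\risky \iff \P(Y{=}\bad|X_h,R)\le p^R.
\end{equation}
Our leading case is the \emph{three-level model} with $\cR=\{\risky,\neutral,\safe\}$. Here the agent has error costs $\tilde c_I,\tilde c_{II}>0$ and pays an additional $\Delta_I\ge0$ or $\Delta_{II}\ge0$ when the respective error goes against the recommendation. Hence
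\[
p^{\safe}=\frac{\tilde c_I}{\tilde c_I+\tilde c_{II}+\Delta_{II}},\qquad
p^{\neutral}=p^0=\frac{\tilde c_I}{\tilde c_I+\tilde c_{II}},\qquad
p^{\risky}=\frac{\tilde c_I+\Delta_I}{\tilde c_I+\tilde c_{II}+\Delta_I}.
\]
\citet{ms25} study the case of \emph{shared costs}, $\tilde c_I=c_I$ and $\tilde c_{II}=c_{II}$.

The principal knows the distribution $\bP$ of $(Y,X_m,A_0)$. Let $\mathcal P(\bP,p^0)$ contain all distributions of $(Y,X_m,X_h)$, with $X_h$ in any measurable space, that generate $\bP$ through \eqref{eq:behavior}. This set is non-empty exactly when
\[
\bP(Y{=}\bad|A_0{=}\risky)\le p^0<\bP(Y{=}\bad|A_0{=}\safe),
\]
where we ignore an inequality that conditions on a null event. (For sufficiency, take $X_h=A_0$.) We only consider thresholds $p^0$ that are \emph{consistent} in this sense. The worst-case loss of $f$ is
\[
W(f;\mathbf p)=\sup_{\P\in\mathcal P(\bP,p^0)}\E[\ell(Y,A)].
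\]
When preferences are only partly known, we also take the supremum over $\mathbf p$.

For two loss functions $\ell',\ell''$ of the form \eqref{eq:loss}, the \emph{triage algorithm} $f[\ell',\ell'']$ recommends an action that minimizes $\bE[\ell'(Y,a)|X_m]$ if this minimum is below $\bE[\ell''(Y,A_0)|X_m]$, and is neutral otherwise. Its nominal loss is
\[
V[\ell',\ell'']=\bE\Big[\min\big\{\bE[\ell'(Y,\risky)|X_m],\ \bE[\ell'(Y,\safe)|X_m],\ \bE[\ell''(Y,A_0)|X_m]\big\}\Big].
\]
Proposition 7 of \citet{ms25} states that $f[\ell,\ell]$ is minimax optimal if costs are shared, $(\Delta_I,\Delta_{II})$ ranges over all of $[0,\infty)^2$, and almost surely
\begin{equation}
\label{eq:old}
0<\bP(Y{=}\bad|X_m,A_0)<1,\qquad \bE[\ell(Y,A_0)|X_m]\le\bE[\ell(Y,A_0^\dagger)|X_m].
\end{equation}
Their Proposition C.1 drops the second condition by also considering triage against $A_0^\dagger$.

\section{Worst-Case Loss of a Recommendation Algorithm}
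\label{sec:worst}

We first express the agent's preferences in the principal's units. For a threshold $p$, let $\ell_p$ be the smallest loss function of the form \eqref{eq:loss} that has threshold $p$ and satisfies $\ell_p\ge\ell$:
\[
\ell_p(\good,\safe)=\max\Big\{c_I,\ c_{II}\frac{p}{1-p}\Big\},\qquad
\ell_p(\bad,\risky)=\max\Big\{c_{II},\ c_I\frac{1-p}{p}\Big\}.
\]
We abbreviate $\ell^r=\ell_{p^r}$ and $\ell^0=\ell_{p^0}$. The agent minimizes expected $\ell^R$ and is free to follow any rule $d(R,A_0)$, so that
\begin{equation}
\label{eq:upper}
W(f;\mathbf p)\le\min_d\bE[\ell^R(Y,d(R,A_0))].
\end{equation}

This bound charges the principal for costs that only the agent bears, so it may look loose. However, the two losses coincide when the agent is certain of the outcome, and also when the agent is indifferent and takes the action that the principal likes less. Nature attains the bound if it can make every posterior either certain or marginal. The baseline decisions prevent this in just two situations. In the first, a recommendation $j$ is \emph{intermediate}, meaning that $p^j$ lies strictly between $p^0$ and $p^*$. In the second, a recommendation leaves the threshold unchanged and cannot carry any news against the baseline action.

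To capture all cases, we define for each baseline action $a$ a finite set $\cW_a$ of \emph{scores} $w_a(y,r)$. Below, $d$ ranges over maps from $\cR$ to actions, and $y_a$ is the outcome for which $a$ is correct.
\begin{enumerate}
\item[(S1)] For each $d$, the score $w_a(y,r)=\ell^r(y,d(r))$.
\item[(S2)] Suppose that $p^0<p^*$. Let $k_r=c_I(1-p^r)/p^r$ for $r\in\cR\cup\{0\}$, and
\[
\eta_r=\frac{\max\{k_r,c_{II}\}}{\min\{k_r,k_0\}},\qquad
\rho_j=\frac{k_j-c_{II}}{k_0-k_j}\quad\text{for intermediate } j.
\]
For each $d$, each intermediate $j$, and each $\lambda\in\{\rho_j\}\cup\{\eta_r:r\in\cR,\ \eta_r<\rho_j\}$, the score
\[
w_a(y,r)=\begin{cases}
(1+\lambda)\,\ell^j(y,\risky)-\lambda\,\ell^0(y,a), & r=j,\\
(1-\lambda/\eta_r)_+\,\ell^r(y,d(r))+\lambda\,\ell^0(y,a^\dagger), & r\ne j.
\end{cases}
\]
If $p^0>p^*$, the same definition applies after exchanging the labels of the two outcomes and of the two actions, which swaps $c_I$ with $c_{II}$ and each $p$ with $1-p$.
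\item[(S3)] For each $j$ with $p^j=p^0\ne p^*$, the score with $w_a(y,j)=\ell(y,a)$ and, for $r\ne j$, with $w_a(y,r)=\infty$ if $y=y_a$ and $w_a(y,r)=0$ otherwise.
\end{enumerate}
Let $\cW=\cW_{\risky}\times\cW_{\safe}$. This set depends neither on the data nor on the algorithm. We use the convention $0\cdot\infty=0$.

\begin{prop}[Exact worst-case loss]
\label{prop:worst}
For every $\bP$, all preferences $\mathbf p$ with consistent $p^0$, and every algorithm $f$,
\[
W(f;\mathbf p)=\min_{w\in\cW}\bE[w_{A_0}(Y,f(X_m))].
\]
\end{prop}

Often only the scores (S1) are needed. We impose the next assumption only where we say so.

\begin{asm}[Overlap]
\label{asm:overlap}
Almost surely, $\bP(Y{=}y,A_0{=}a|X_m)>0$ for all $y$ and $a$.
\end{asm}

\begin{rem}[Worst-case loss is perceived loss]
\label{rem:simple}
The bound \eqref{eq:upper} is an equality whenever $p^0=p^*$. It is also an equality if Assumption~\ref{asm:overlap} holds, no recommendation is intermediate, and $f$ is not almost surely constant.
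\end{rem}

With shared costs, $\ell^r$ is exactly the agent's loss including the penalties. The principal should then evaluate an algorithm as if she had to pay these penalties herself, for an agent who knows nothing beyond $R$ and $A_0$.

\begin{exm}[A cautious judge]
\label{exm:judge}
Let $c_I=c_{II}=1$ and let $X_m$ equal $1,2,3$ with probabilities $.2,.2,.6$. The judge releases half of each group ($A_0=\risky$). The probability of a bad outcome is $.02$ among those released in each group, and $.1,.4,.9$ among those detained. The unassisted loss is $.19$. These data are consistent with shared costs, but suppose that in fact $p^0=1/4$, so that $\ell^0$ has costs $(1,3)$.

Consider always recommending release, and let this raise the judge's threshold to $p^{\risky}=1/3$. The bound \eqref{eq:upper} is $.02+.18=.20$. It is not attained, since a more lenient judge with no new information will not detain someone who was released before. The score (S2) with $\lambda=1$ lowers the first term to $.01$, and the worst-case loss is $.19$.
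\end{exm}

\section{Minimax Recommendations and Weighted Triage}
\label{sec:minimax}

Once the scores are fixed, the objective in Proposition~\ref{prop:worst} can be minimized one instance at a time. For scores $w$, define the \emph{weighted triage algorithm} and its value by
\[
f_w(X_m)\in\argmin_{r\in\cR}\bE[w_{A_0}(Y,r)|X_m],\qquad
V(w)=\bE\Big[\min_{r\in\cR}\bE[w_{A_0}(Y,r)|X_m]\Big].
\]
Implementing $f_w$ only requires the four probabilities $\bP(Y{=}y,A_0{=}a|X_m)$.

\begin{prop}[Minimax optimal weighted triage]
\label{prop:minimax}
Let $w^*$ minimize $V$ over $\cW$. Then $f_{w^*}$ minimizes $W(\cdot\,;\mathbf p)$ over all algorithms, and the minimax loss is $V(w^*)$. Conversely, every minimax algorithm is almost surely a weighted triage algorithm for some minimizer of $V$.
\end{prop}

One may worry that minimax loss ignores what a better-informed designer could have achieved. With continuous machine features, accounting for this does not change the solution.

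\begin{rem}[Minimax regret]
\label{rem:regret}
Let $|\cR|\ge2$ and let the distribution of $X_m$ be atomless. Then the worst-case regret of any $f$, relative to the best algorithm for the true $\P$, equals $W(f;\mathbf p)$. The minimax algorithms in this article then also minimize worst-case regret.
\end{rem}

We now turn to the three-level model with partly unknown preferences. We say that the data show a \emph{reversal at $p$} if, on a set of $X_m$ of positive probability, both baseline actions occur and
\[
\bP(Y{=}\bad|X_m,A_0{=}\risky)>p>\bP(Y{=}\bad|X_m,A_0{=}\safe).
\]

\subsection{Shared Error Costs}

Write $\ell^*_\Delta(y,a,r)$ for the agent's loss with shared costs and penalties $\Delta=(\Delta_I,\Delta_{II})\in[0,\infty]^2$.

\begin{prop}[Minimax recommendations for any bound on recommendation dependence]
\label{prop:aligned}
Assume that costs are shared, and that the designer knows only that $\Delta_I\in D_I$ and $\Delta_{II}\in D_{II}$ for non-empty sets $D_I,D_{II}\subseteq[0,\infty)$. Let $\overline\Delta=(\sup D_I,\sup D_{II})$.
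\begin{enumerate}
\item[(a)] The worst-case loss of $f$ is $\min_d\bE[\ell^*_{\overline\Delta}(Y,d(R,A_0),R)]$. If $w^*$ minimizes $V$ over the $64$ scores $w_a(y,r)=\ell^*_{\overline\Delta}(y,d(r,a),r)$, then $f_{w^*}$ is minimax optimal.
\item[(b)] If there is no reversal at $p^*$, then $f[\ell,\ell]$ is minimax optimal for all $D_I,D_{II}$.
\end{enumerate}
\end{prop}

Part (b) is elementary, but it already contains Proposition 7 of \citet{ms25}, because the second condition in \eqref{eq:old} rules out a reversal. It also covers their running example with uniform signals, which violates the first condition in \eqref{eq:old}. Part (a) contains their Proposition C.1: if $\overline\Delta=(\infty,\infty)$ and that first condition holds, any override has infinite score, and it only remains to choose between $A_0$ and $A_0^\dagger$ after the neutral recommendation. Outside of this case, the gain from part (a) can be large.

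\begin{exm}[Bounded penalties]
Let $c_I=c_{II}=1$ and $0\le\varepsilon\le1/4$. Each entry below gives the probability of a value of $(X_m,A_0)$, followed by the conditional probability of a bad outcome.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $X_m=1$ & $X_m=2$ & $X_m=3$\\
\midrule
$A_0=\risky$ & $.2;\ \varepsilon$ & $.1;\ 1-\varepsilon$ & $.05;\ \varepsilon$\\
$A_0=\safe$ & $.4;\ 1-\varepsilon$ & $.2;\ \varepsilon$ & $.05;\ \varepsilon$\\
\bottomrule
\end{tabular}
\end{center}
Propositions 7 and C.1 of \citet{ms25} both assign $(\neutral,\risky,\risky)$ to the three groups. The event $R=A_0=\risky$ then has mass at least $.05$ on each outcome, so the worst-case loss is at least $.05$ for all penalties. By part (a), the assignment $(\neutral,\safe,\risky)$ guarantees $\varepsilon(1+.2\,\overline\Delta_{II})$. For any finite $\overline\Delta_{II}$, the ratio diverges as $\varepsilon\to0$. At $\varepsilon=0$ the guarantee is zero even for unbounded penalties, so the first condition in \eqref{eq:old} cannot simply be dropped from Proposition C.1.
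\end{exm}

\subsection{Misaligned Error Costs}

Next, we let the agent's costs differ from the principal's in a known direction. We refer to $f\equiv\neutral$ as \emph{silence}.

\begin{prop}[Minimax recommendations with misaligned costs]
\label{prop:misaligned}
Let $\tilde p$ be consistent and write $\tilde\ell=\ell_{\tilde p}$. The designer knows that $p^0=\tilde p$, or only that $p^0$ lies weakly between $p^*$ and $\tilde p$. Assume that Assumption~\ref{asm:overlap} holds and that there is no reversal at $\tilde p$.
\begin{enumerate}
\item[(a)] If the set of possible penalties contains $\Delta=(0,0)$, then the minimax loss is
\[
\min\{\bE[\ell(Y,A_0)],\ V[\tilde\ell,\tilde\ell]\}.
\]
It is attained by silence or by $f[\tilde\ell,\tilde\ell]$, according to which term is smaller.
\item[(b)] If the penalties are restricted only by $p^{\safe}\le p^*\le p^{\risky}$, then the minimax loss is
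\[
\min\{\bE[\ell(Y,A_0)],\ V[\ell,\tilde\ell]\}.
\]
It is attained by silence or by $f[\ell,\tilde\ell]$, according to which term is smaller.
\end{enumerate}
\end{prop}

In part (a), $f[\tilde\ell,\tilde\ell]$ is the triage algorithm that the most misaligned agent would have built. The principal's own costs determine whether it is deployed, but not what it recommends. In part (b), recommendation dependence is known to outweigh the misalignment. The principal then evaluates machine actions at her own costs and human decisions at the agent's. Since $\ell\le\tilde\ell$, this weakly improves the guarantee, which is now also at least as good as the machine's performance on its own. Appendix~\ref{apx:unknown} treats misalignment in an unknown direction.

\medskip\noindent\textbf{Example~\ref{exm:judge}} (continued)\textbf{.}
The algorithm $f[\ell,\ell]$ assigns $(\risky,\risky,\neutral)$ and has nominal loss $.09$. For the cautious judge with $\Delta=(0,0)$, Remark~\ref{rem:simple} gives it a worst-case loss of $.012+.018+.15+.03=.21$, which exceeds the unassisted loss of $.19$. The minimax algorithm $f[\tilde\ell,\tilde\ell]$ assigns $(\risky,\neutral,\neutral)$ and guarantees $.15$. With the knowledge in part (b), the minimax loss falls to $.102$.

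\section{Extension to Richer Outcomes and Imperfect Interpretation}
\label{sec:extension}

The argument behind Proposition~\ref{prop:worst} needs neither binary outcomes nor correct updating. We keep two actions, but now let $Y$ lie in any finite set $\mathcal Y$ and let $\ell$ be any real-valued loss. For each $r$, two closed sets $B_{r,\risky}$ and $B_{r,\safe}$ cover the simplex over $\mathcal Y$. They contain the true posteriors at which the agent may take each action. Baseline behavior is described by functions $s_a:\mathcal Y\to\mathbb R$ with $\bE[s_a(Y)\one(A_0{=}a)]\ge0$.

We call a distribution of $(Y,X_m,X_h,A_0,A)$ \emph{admissible} if it has marginal $\bP$, the decision $A_0$ is a function of $X_h$, the decision $A$ is a function of $(X_h,R)$, and almost surely
\[
\E[s_{A_0}(Y)|X_h]\ge0,\qquad \P(Y\in\cdot\,|X_h,R)\in B_{R,A}.
\]
For instance, an agent who misjudges the risk after a recommendation by at most $\varepsilon$ has $B_{r,\risky}=\{\mu:\mu(\bad)\le p^r+\varepsilon\}$ and $B_{r,\safe}=\{\mu:\mu(\bad)\ge p^r-\varepsilon\}$.

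We extend functions of $y$ linearly to vectors $v\in\mathbb R_+^{\mathcal Y}$, as in $\ell(v,b)=\sum_y v(y)\ell(y,b)$. We write $|v|$ for total mass, and $s_a^+(v)$ and $s_a^-(v)$ for the positive and negative parts of $s_a(v)$. Action $b$ is \emph{permitted} at $v\ne0$ after $r$ if $v/|v|\in B_{r,b}$. Let $L_r(v)$ be the largest $\ell(v,b)$ among permitted actions, with $L_r(0)=0$. For a positively homogeneous function $\phi$, the concave envelope $\cav\phi(v)$ is the supremum of $\sum_i\phi(v_i)$ over finite decompositions $v=\sum_i v_i$ with $v_i\ge0$. Finally, let $v_{a,r}(y)=\bP(Y{=}y,A_0{=}a,f(X_m){=}r)$.

\begin{prop}[Worst-case loss with general responses]
\label{prop:general}
The maximum of $\E[\ell(Y,A)]$ over admissible distributions is $\sum_a\min_{j\in\cR}\inf_{\lambda\ge0}H_{a,j}(\lambda)$, where
\[
H_{a,j}(\lambda)=\cav[L_j-\lambda s_a^-](v_{a,j})+\sum_{r\ne j}\cav[L_r+\lambda s_a^+](v_{a,r}).
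\]
Its infimum over algorithms is $\inf_w V(w)$ and is approached by the algorithms $f_w$. Here $w$ ranges over real-valued scores such that, for each $a$, there are $j$ and $\lambda\ge0$ with $w_a(\cdot,j)\ge L_j-\lambda s_a^-$ and, for $r\ne j$, $w_a(\cdot,r)\ge L_r+\lambda s_a^+$ on $\mathbb R_+^{\mathcal Y}$.
\end{prop}

However many recommendations and outcomes there are, the requirement to reproduce a baseline action thus enters through one distinguished recommendation and one multiplier.

\section{Conclusion}
\label{sec:conclusion}

We have computed exactly what a recommendation algorithm can guarantee from baseline decisions. Triage remains the right form of algorithm when penalties are bounded or error costs differ, but it has to be applied to different scores. These scores reflect the costs that the human perceives, even where the designer does not care about those costs.

Some questions remain open. Like \citet{ms25}, we consider deterministic algorithms. Randomization that is independent of the agent's signal would restrict nature, and our formula need not apply to it. Our reduction to a single multiplier also uses that there are two actions. Finally, we treat $\bP$ as known and allow any dependence between human and machine information. Sampling error and unobserved outcomes would weaken the guarantees, while credible restrictions on this dependence could strengthen them.

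\appendix
\numberwithin{prop}{section}
\numberwithin{lem}{section}
\numberwithin{equation}{section}

\section{Minimax Algorithm with Unknown Error Costs}
\label{apx:unknown}

In the three-level model, suppose that the designer knows nothing about the penalties, and knows only that $p^0\in[p^\downarrow,p^\uparrow]$ for two consistent thresholds. Consider the four profiles
\[
(p^{\safe},p^{\neutral},p^{\risky})=(0,p^\downarrow,p^\downarrow),\quad(0,p^\downarrow,1),\quad(0,p^\uparrow,1),\quad(p^\uparrow,p^\uparrow,1).
\]
Let $\cW^i$ be the set of pairs of scores (S1) for profile $i$, where a recommendation $r$ with threshold $0$ or $1$ has score $\ell(y,r)$. The following result allows for reversals.

\begin{prop}[Misalignment in an unknown direction]
\label{prop:unknown}
Assume that Assumption~\ref{asm:overlap} holds and that the distribution of $X_m$ is atomless. Then the minimax loss is
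\[
\min\Big\{\bE[\ell(Y,A_0)],\ \min_{w^1\in\cW^1,\dots,w^4\in\cW^4}\ \max_{\kappa}\ V\Big(\sum_{i=1}^4\kappa_iw^i\Big)\Big\},
\]
where $\kappa$ ranges over probability vectors. It is attained by silence or by a weighted triage algorithm for optimal scores $\sum_i\kappa_iw^i$, with suitably broken ties.
\end{prop}

\section{Proofs}
\label{apx:proofs}

We use three classical results.
\begin{itemize}
\item In a finite bipartite network with unlimited edge capacities, all demands can be met if every set of demand nodes has total demand at most the total supply of its neighbors \citep{gale}.
\item For finitely many finite atomless measures $\nu_i$, the arrays $(\nu_i(E_r))_{i,r}$ over measurable partitions $(E_r)$ with a fixed number of parts form a compact convex set \citep{dww}.
\item Maximum and infimum can be exchanged for a function that is affine in each of two arguments on finite-dimensional convex sets, if the maximum is over a compact set \citep{sion}.
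\end{itemize}

We begin with notation for the setting of Section~\ref{sec:extension}. Since $A_0$ is a function of $X_h$, the signal can be specified separately on the two events $\{A_0=a\}$. The worst-case loss is therefore the sum of the worst cases of $\E[\ell(Y,A)\one(A_0{=}a)]$, and the same holds in the model of Section~\ref{sec:model}. Fix $f$ and an action $a$ of positive probability, and write $v_r=v_{a,r}$, $s=s_a$, $H_j=H_{a,j}$, and $S=\sum_r s(v_r)\ge0$.

A \emph{split} decomposes each $v_r$ into finitely many non-zero \emph{pieces} with \emph{label} $r$, and assigns a permitted action to each piece. Its loss is the sum of $\ell(v,b)$ over pieces $v$ with assigned actions $b$. Let $N_r$ and $M_r$ be the sums of $s^+$ and $s^-$ over the pieces with label $r$, so that $N_r-M_r=s(v_r)$. The split is \emph{feasible} if
\[
C_j=M_j-\sum_{r\ne j}N_r\le0\qquad\text{for all }j\in\cR.
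\]

\begin{lem}[Signals and feasible splits]
\label{lem:split}
The vectors consisting of the loss and $(N_r,M_r)_r$, over all splits, form a compact convex set. Feasible splits exist, and their losses are exactly the admissible values of $\E[\ell(Y,A)\one(A_0{=}a)]$.
\end{lem}

\begin{proof}
The set $K_r$ of points $(\mu,\ell(\mu,b),s^+(\mu),s^-(\mu))$ with $b$ an action and $\mu\in B_{r,b}$ is compact, and hence so is its convex hull. The triples of loss, $N_r$, and $M_r$ that are attainable for label $r$ form the section of $|v_r|\operatorname{conv}K_r$ at first coordinate $v_r$. This gives the first claim. Leaving every $v_r$ in one piece is feasible, because $S\ge0$ implies
\begin{equation}
\label{eq:unsplit}
s^-(v_j)\le\sum_{r\ne j}s^+(v_r).
\end{equation}

Given an admissible distribution, let $v_r(X_h)=(\P(Y{=}y,R{=}r|X_h))_y$. On $\{A_0=a\}$ we have $\sum_r s(v_r(X_h))\ge0$, and therefore
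\begin{equation}
\label{eq:pointwise}
s^-(v_j(X_h))\le\sum_{r\ne j}s^+(v_r(X_h)).
\end{equation}
The vector $v_r(X_h)$, its loss under the agent's action, and its values of $s^+$ and $s^-$ together form $|v_r(X_h)|$ times a point of $K_r$. Their integral over $\{A_0=a\}$ lies in $|v_r|\operatorname{conv}K_r$ and has first coordinate $v_r$. These integrals are thus attained by a split, which is feasible by \eqref{eq:pointwise}.

Conversely, take a feasible split. Let each piece $v$ with $s(v)<0$ demand $s^-(v)$, let each piece $v'$ with $s(v')>0$ supply $s^+(v')$, and connect them if their labels differ. A set of demand nodes with a single label $j$ satisfies Gale's condition because $C_j\le0$. A set with at least two labels is connected to all supply nodes, and satisfies it because $S\ge0$. Hence some flow meets every demand exactly.

For each edge with flow $x>0$, create a signal value that contains the fraction $x/s^-(v)$ of $v$ and the fraction $x/s^+(v')$ of $v'$. Give each remaining part of a piece, which has $s\ge0$, its own signal value. This yields vectors $v_{t,r}$, $t=1,\dots,n$, each of them zero or a fraction of one piece with label $r$, such that
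\[
\sum_t v_{t,r}=v_r,\qquad \sum_r s(v_{t,r})\ge0.
\]
Extend $\bP$ by
\begin{equation}
\label{eq:signal}
\P(X_h=(a,t)\mid Y{=}y,X_m,A_0{=}a)=v_{t,R}(y)/v_R(y).
\end{equation}
Then $\P(Y{=}y,R{=}r,X_h{=}(a,t))=v_{t,r}(y)$. Letting the agent take the assigned actions is admissible and gives the loss of the split.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
We rely on Proposition~\ref{prop:general}, whose proof below does not use the present result. Let $B_{r,b}$ contain the posteriors at which $b$ minimizes $\ell^r$, and let $s(y)=\ell^0(y,a^\dagger)-\ell^0(y,a)$. This is the model \eqref{eq:behavior} with arbitrarily broken ties. Its worst case on $\{A_0=a\}$ is $G=\min_j\inf_{\lambda\ge0}H_j(\lambda)$. Let $W_a\le G$ be the worst case under \eqref{eq:behavior} itself. The \emph{value} of a score is $\sum_r w_a(v_r,r)$, and we have to show that $W_a$ is the smallest value in $\cW_a$.

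\emph{Step 1: The envelopes.} With arbitrary ties the problem is symmetric in the labels. In Steps 1 and 2 we can thus assume $p^0\le p^*$ and normalize $c_I=1$. Define $k_r$ and $\eta_r$ as in (S2), and let $k_*=c_{II}\le k_0$. Write $v=(\gamma,\beta)$ for the masses of the good and the bad outcome. After $r$, the risky action is permitted if $\gamma\ge k_r\beta$ and the safe action if $\gamma\le k_r\beta$. Call $v$ \emph{tied} if $\gamma=k_r\beta$ and \emph{pure} if $\gamma\beta=0$. Let
\[
u_r(v)=\min_b\ell^r(v,b)=\frac{\max\{k_r,k_*\}}{k_r}\min\{\gamma,k_r\beta\},\qquad
u_0(v)=\min\{\gamma,k_0\beta\}.
\]
Then $s^+=\ell^0(\cdot,a^\dagger)-u_0$ and $s^-=\ell^0(\cdot,a)-u_0$. Moreover,
\[
L_r\le u_r,\qquad \frac{u_r(v)}{\eta_r}=\frac{\min\{k_r,k_0\}}{k_r}\min\{\gamma,k_r\beta\}\le u_0(v),
\]
and both are equalities at tied and at pure vectors. It follows that
\[
L_r+\lambda s^+\le\lambda\ell^0(\cdot,a^\dagger)+(1-\lambda/\eta_r)u_r,
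\]
again with equality at these vectors. The function $u_r$ is non-negative and superadditive, and it is additive along the decomposition of $v$ into a tied and a pure vector. Using this decomposition for $\lambda\le\eta_r$, and two pure vectors for $\lambda>\eta_r$, we obtain
\begin{equation}
\label{eq:E1}
\cav[L_r+\lambda s^+](v)=\lambda\ell^0(v,a^\dagger)+(1-\lambda/\eta_r)_+u_r(v).
\end{equation}
In particular, every $H_j(0)$ equals $U=\sum_r u_r(v_r)$, the smallest value of a score (S1).

Now let $j$ be intermediate, so that $k_*<k_j<k_0$, and let $0\le\lambda\le\rho_j$. We claim that
\begin{equation}
\label{eq:E2}
L_j(v)+\lambda u_0(v)\le(1+\lambda)k_j\beta.
\end{equation}
If the safe action attains $L_j(v)$, the left side is at most $(1+\lambda)\gamma$, and $\gamma\le k_j\beta$. If the risky action does, it is at most $(k_*+\lambda k_0)\beta$, and $k_*+\lambda k_0\le(1+\lambda)k_j$ is equivalent to $\lambda\le\rho_j$. Equality holds in \eqref{eq:E2} at tied vectors and when $\beta=0$. For $\lambda=\rho_j$ it also holds whenever $\gamma\ge k_0\beta$. Writing $v_j=(\gamma_j,\beta_j)$, we conclude that
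\[
H_j(\lambda)\le F_j(\lambda):=(1+\lambda)k_j\beta_j-\lambda\ell^0(v_j,a)+\sum_{r\ne j}\Big(\lambda\ell^0(v_r,a^\dagger)+(1-\lambda/\eta_r)_+u_r(v_r)\Big),
\]
with equality if $\gamma_j>k_j\beta_j$.

The function $F_j$ is piecewise linear with kinks only at the $\eta_r$, and $F_j(0)\ge U$. The smallest value among the scores (S1) and (S2) is therefore
\[
m=\min\Big\{U,\ \min_{j\text{ intermediate}}\ \min_{0\le\lambda\le\rho_j}F_j(\lambda)\Big\},
\]
and we have shown that $G\le m$.

\emph{Step 2: $G\ge m$.} Call a decomposition \emph{one-signed} if $s$ does not take both a positive and a negative value on its pieces. Suppose that a one-signed decomposition attains $\cav[L_j-\lambda_0s^-](v_j)$. Combine it with decompositions that attain \eqref{eq:E1} at $\lambda_0$ for $r\ne j$. The resulting split has $M_j=s^-(v_j)$ and $N_r\ge s^+(v_r)$, so that $C_j\le0$ by \eqref{eq:unsplit}. For all $\lambda\ge\lambda_0$, this split shows that
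\[
H_j(\lambda)\ge\text{loss}-\lambda C_j\ge\text{loss}-\lambda_0C_j=H_j(\lambda_0).
\]
We apply this observation in four exhaustive cases.
\begin{enumerate}
\item If $k_j\ge k_*$ and $\gamma_j\le k_j\beta_j$, or $k_j\le k_*$ and $\gamma_j\ge k_j\beta_j$, then $L_j(v_j)=u_j(v_j)$. Leaving $v_j$ in one piece is optimal at $\lambda_0=0$.
\item If $k_j\ge k_0$ and $\gamma_j>k_j\beta_j$, then the tied and the pure part of $v_j$ both have $\gamma\ge k_0\beta$. This decomposition is one-signed and optimal at $\lambda_0=0$.
\item If $k_j\le k_*$ and $\gamma_j<k_j\beta_j$, then both parts have $\gamma\le k_0\beta$, with the same conclusion.
\item Otherwise $j$ is intermediate and $\gamma_j>k_j\beta_j$, so that $H_j=F_j\ge m$ on $[0,\rho_j]$. Take $\lambda_0=\rho_j$. If $\gamma_j\ge k_0\beta_j$, leave $v_j$ in one piece. If not, write it as the sum of a tied vector and a vector with $\gamma=k_0\beta$. Either decomposition is one-signed and attains equality in \eqref{eq:E2} on every piece, so it is optimal.
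\end{enumerate}
In all cases $H_j(\lambda)\ge m$ for every $\lambda\ge0$. Hence $G=m$.

\emph{Step 3: A score (S3) has finite value.} Then $p^j=p^0$ and $v_r(y_a)=0$ for all $r\ne j$. Consider any $\P\in\mathcal P(\bP,p^0)$ and the event $\{A_0=a\}$. After $r\ne j$, the agent knows the outcome and makes no error. Also, $s(v_r(X_h))\le0$ for $r\ne j$, so that $s(v_j(X_h))\ge\sum_r s(v_r(X_h))$. This sum is non-negative, and it is positive if $a=\safe$. The agent thus chooses $a$ after $j$. It follows that $W_a=\ell(v_j,a)$, which is the value of the score. This applies to every finite score (S3), and $W_a\le G=m$, so $W_a$ is the smallest value in $\cW_a$.

\emph{Step 4: No score (S3) has finite value.} We show that $W_a=G$. Take a feasible split with loss $G$. Call a piece with label $r$ \emph{critical} if its posterior is $p^r$ and $p^r\ne p^*$. By optimality, each critical piece is assigned the action that is worse for the principal. We remove critical pieces by changes that keep the split feasible and alter its loss arbitrarily little.

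First let $p^r\ne p^0$. Divide each critical piece into two pieces whose posteriors lie on opposite sides of $p^r$ but on the same side of $p^0$, with almost all mass on the side where the agent strictly prefers the assigned action. This leaves $M_r$ and $N_r$ unchanged.

The remaining critical pieces have $p^r=p^0\ne p^*$ and $s=0$. All of them are assigned the same action $e$, and we merge those that share a label. If $e=a=\risky$, they already conform to \eqref{eq:behavior} and we keep them. Otherwise we treat their labels $r$ one at a time. If the agent strictly prefers $e$ at some piece with label $r$, we merge the critical piece into it, which changes neither the loss nor $M_r$ and $N_r$.

If there is no such piece, we \emph{tilt} the critical piece by detaching a small pure piece of the outcome for which $e$ is wrong. The agent strictly prefers $e$ at the remainder. Tilting raises $M_r$ and $N_r$ by the same small $\varepsilon>0$, so it raises $C_r$ by $\varepsilon$ and lowers all other $C_j$. It is feasible whenever $C_r<0$. There are two possibilities.
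\begin{itemize}
\item If $e=a=\safe$, then $N_r=0$ and $C_r\le-S$. Consistency gives $S>0$, so we can tilt.
\item If $e=a^\dagger$, then $M_r=0$, so $C_r<0$ unless all pieces with other labels have $s\le0$. In that case, some piece with a label $r'\ne r$ has mass on $y_a$, because the score (S3) for $r$ is infinite. Along with the tilt, we detach from this piece a pure piece of outcome $y_a$ with $s=\varepsilon$, which raises $M_{r'}$ and $N_{r'}$ by $\varepsilon$. Together, the two changes leave $C_r$ and $C_{r'}$ unchanged and lower all other $C_j$. If the piece with label $r'$ was critical, the change is its own tilt. If not, the principal's loss under the agent's best response is continuous at this piece.
\end{itemize}
For small $\varepsilon$, none of these changes creates a critical piece.

Now construct the signal \eqref{eq:signal} from the modified split. If $a=\risky$, then $\sum_r s(v_{t,r})\ge0$ gives $A_0=\risky$ under \eqref{eq:behavior}. The agent takes the assigned actions, except possibly at ties with $p^r=p^*$, where both actions have the same loss. If $a=\safe$, replace $v_{t,r}$ by $(1-\delta)v_{t,r}+\delta v_r/n$. Then $\sum_r s(v_{t,r})\ge\delta S/n>0$, so that $A_0=\safe$. Since no piece is critical, the principal's loss converges to that of the split as $\delta\to0$. In both cases $W_a=G=m$.
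\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:simple}]
If $p^0=p^*$, there are no scores (S2) or (S3). In the second case there are no scores (S2). Every score (S3) has infinite value, since $\bP(R\ne j)>0$ and overlap imply $\bP(Y{=}y_a,A_0{=}a,R\ne j)>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
For any $f$, let $w$ attain the minimum in Proposition~\ref{prop:worst}. Then
\[
W(f;\mathbf p)=\bE[w_{A_0}(Y,f(X_m))]\ge V(w)\ge V(w^*)=\bE[w^*_{A_0}(Y,f_{w^*}(X_m))]\ge W(f_{w^*};\mathbf p).
\]
If $f$ is minimax optimal, these are equalities between finite numbers. Hence $w$ minimizes $V$, and $f$ almost surely minimizes the conditional score.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:regret}]
Regret is at most $W(f;\mathbf p)$, since losses are non-negative. For the converse we use a one-time pad. Take $\P\in\mathcal P(\bP,p^0)$. Redrawing $X_h$ from its distribution given $(Y,R,A_0)$ preserves the distribution of $(Y,R,X_h)$. We can thus assume that $X_h$ and $X_m$ are independent given $(Y,R,A_0)$.

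By the theorem of \citet{dww}, there is a set $E$ with $\bP(X_m\in E|Y,R,A_0)=1/2$. Give the agent the additional bit $\one(X_m\in E)+\one(Y{=}\bad)\bmod2$. This bit is independent of $(Y,R,X_h)$, so it changes neither $A_0$ nor the decisions under $f$. But an algorithm that reveals whether $X_m\in E$ now reveals $Y$ and has zero loss. The regret of $f$ under the new distribution therefore equals its loss under $\P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aligned}]
With shared costs, $p^0=p^*$ and $\ell^r=\ell^*_\Delta(\cdot,\cdot,r)$. By Remark~\ref{rem:simple}, the worst-case loss at a finite $\Delta$ is $\min_d\bE[\ell^*_\Delta(Y,d(R,A_0),R)]$. Each of the $64$ terms is affine and non-decreasing in $\Delta$. The supremum over $D_I\times D_{II}$ is thus the limit along a sequence that increases to $\overline\Delta$, and this limit commutes with the finite minimum. The argument for Proposition~\ref{prop:minimax} completes (a).

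For (b), note that $A_0^\dagger$ has strictly lower conditional $\ell_p$-loss than both constant actions only where there is a reversal at $p$. Without a reversal at $p$, every map $g$ from actions to actions therefore satisfies, almost surely,
\begin{equation}
\label{eq:firstbest}
\bE[\ell_p(Y,g(A_0))|X_m]\ge\min\big\{\bE[\ell_p(Y,\risky)|X_m],\ \bE[\ell_p(Y,\safe)|X_m],\ \bE[\ell_p(Y,A_0)|X_m]\big\}.
\end{equation}
Since $\ell^*_{\overline\Delta}\ge\ell=\ell_{p^*}$, part (a) shows that every algorithm has worst-case loss at least $V[\ell,\ell]$. Let $d^\circ$ be the rule that follows recommended actions and chooses $A_0$ after the neutral recommendation. It never incurs a penalty, so it bounds the worst-case loss of $f[\ell,\ell]$ by $V[\ell,\ell]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:misaligned}]
Silence always has loss $\bE[\ell(Y,A_0)]$. For all possible $p^0$ we have $\ell^0\le\tilde\ell$. For $r\in\{\risky,\safe\}$, the ordering $p^{\safe}\le p^0\le p^{\risky}$ gives $\ell^r(\cdot,r)\le\ell^0(\cdot,r)$, and under (b) we have $\ell^r(\cdot,r)=\ell(\cdot,r)$. Applying \eqref{eq:upper} with $d^\circ$ shows that $f[\tilde\ell,\tilde\ell]$ guarantees $V[\tilde\ell,\tilde\ell]$ in (a), and that $f[\ell,\tilde\ell]$ guarantees $V[\ell,\tilde\ell]$ in (b).

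For the lower bound in (a), take $p^0=\tilde p$ and $\Delta=(0,0)$. An almost surely constant algorithm leads to $A=A_0$. Any other algorithm has worst-case loss $\min_d\bE[\tilde\ell(Y,d(R,A_0))]$ by Remark~\ref{rem:simple}, and this is at least $V[\tilde\ell,\tilde\ell]$ by \eqref{eq:firstbest}.

For the lower bound in (b), consider an algorithm with $\bP(R\ne\neutral)>0$. Take $p^0=\tilde p$ and let both penalties tend to infinity. Eventually no recommendation is intermediate, and the only scores (S3) have $j=\neutral$ and infinite value by overlap. Thus \eqref{eq:upper} is an equality. By overlap again, the value of any $d$ that overrides a recommended action of positive probability diverges. The worst-case loss therefore converges to
\[
\bE[\ell(Y,R)\one(R\ne\neutral)]+\min_g\bE[\tilde\ell(Y,g(A_0))\one(R=\neutral)].
\]
By \eqref{eq:firstbest} and $\tilde\ell\ge\ell$, this is at least $V[\ell,\tilde\ell]$.
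\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
By Lemma~\ref{lem:split}, the worst case $G$ on $\{A_0=a\}$ is the largest loss of a feasible split. We identify splits with their vectors in the compact convex set from that lemma. Let $m_j$ be the largest loss subject only to $C_j\le0$, so that $G\le\min_j m_j$. For $j\ne j'$, every split satisfies
\begin{equation}
\label{eq:pair}
C_j+C_{j'}\le\sum_r M_r-\sum_r N_r=-S\le0.
\end{equation}
Let $z$ maximize the loss without constraints. If $z$ is feasible, then $G=\min_j m_j$. Otherwise $C_j(z)>0$ for some $j$. Let $z'$ attain $m_j$. The segment from $z'$ to $z$ contains a point with $C_j=0$. Its loss is at least $m_j$, and it is feasible by \eqref{eq:pair}. Hence $G=\min_j m_j$ in this case as well. By the minimax theorem,
\[
m_j=\max_z\inf_{\lambda\ge0}\big(\text{loss}(z)-\lambda C_j(z)\big)=\inf_{\lambda\ge0}\max_z\big(\text{loss}(z)-\lambda C_j(z)\big).
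\]
The last maximum separates across labels and equals $H_j(\lambda)$. Summing over $a$ proves the first claim.

Each envelope in $H_j(\lambda)$ maximizes a linear function over a section of the compact convex set $\operatorname{conv}K_r$. It is thus concave and upper semicontinuous on the simplex, and equals the infimum of its linear majorants. The worst-case loss of $f$ is therefore $\inf_w\bE[w_{A_0}(Y,f(X_m))]$ over the stated scores. Exchanging the infima over $f$ and $w$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unknown}]
For a given $f$, let $U_r(p)=\sum_a\min_b\ell_p(v_{a,r},b)$, so that the bound \eqref{eq:upper} is $\sum_r U_r(p^r)$. Each $U_r$ is non-increasing below $p^*$ and non-decreasing above. By overlap, the limits $U_{\safe}(0)$ and $U_{\risky}(1)$ equal $\bE[\ell(Y,r)\one(R{=}r)]$ for the respective $r$. If $p^0\le p^*$, then
\[
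U_{\safe}(p^{\safe})\le U_{\safe}(0),\quad
U_{\neutral}(p^0)\le U_{\neutral}(p^\downarrow),\quad
U_{\risky}(p^{\risky})\le\max\{U_{\risky}(p^\downarrow),U_{\risky}(1)\}.
\]
The case $p^0\ge p^*$ is symmetric. The worst-case loss of $f$ is thus at most
\[
\overline W(f)=\max_i\min_{w\in\cW^i}\bE[w_{A_0}(Y,f(X_m))].
\]
The four profiles are limits of possible preferences without intermediate recommendations. By Remark~\ref{rem:simple}, the bound is therefore exact unless $f$ is almost surely constant. A constant algorithm has worst-case loss at least $\bE[\ell(Y,A_0)]$, as $\Delta=(0,0)$ shows, and silence attains this value. The minimax loss is hence $\min\{\bE[\ell(Y,A_0)],\inf_f\overline W(f)\}$.

Finally,
\[
\inf_f\overline W(f)=\min_{w^1,\dots,w^4}\inf_f\max_\kappa\sum_i\kappa_i\bE[w^i_{A_0}(Y,f(X_m))].
\]
For fixed scores, the vectors $(\bE[w^i_{A_0}(Y,f(X_m))])_i$ over all $f$ form a compact convex set, by the theorem of \citet{dww} applied to the measures $\bP(X_m\in\cdot\,,Y{=}y,A_0{=}a)$. The minimax theorem then gives a saddle point $(f,\kappa)$ with value $\max_\kappa V(\sum_i\kappa_iw^i)$. This $f$ minimizes the expected score $\sum_i\kappa_iw^i$, so it is a weighted triage algorithm for that score.
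\end{proof}

\end{document}
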